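# Multitask LQG Control: The Optimal Common Controller Generalizes Without Imposed Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a common linear quadratic Gaussian (LQG) controller, trained on $N$ random tasks, stabilizes and performs well on new ones. We show that the minimizer of the average LQG cost over all linear time-invariant controllers does. If its training costs are bounded, it stabilizes all but an $\widetilde O(N^{-1/2})$ fraction of unseen tasks, and its cost generalizes at the same rate. No bound on heterogeneity or history length is assumed, and no stability margin or regularizer is imposed. Clipping the objective removes the condition on the training costs. Optimality is essential: a controller that is arbitrarily close to optimal in cost can destabilize almost every unseen task. The proof compares the optimum with its reparametrizations in frequency, which shows that it has short memory and robustness margins independent of $N$. Every stationary point of finite-history policy gradient has the same guarantee after a small rescaling of its gains.

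## I. Introduction

Multitask control fits one controller to a sample of systems in order to use it on others. A successful fit says little by itself, because a new system may be destabilized and incur infinite cost. The main statistical question is when this does not happen.

Toso, Fallah, Stamouli, Pappas and Anderson [1] formulate this problem for LQG tasks, with controllers that act on the last $p$ inputs and outputs. Their generalization theorem uses an independent validation set. It assumes that the learned controller stabilizes the whole support of the task distribution, with uniformly bounded cost. Such a property is known for fully observed systems that are very close to one another [2]. They ask whether this restriction is fundamental.

There are two obstacles to removing it. First, dissimilar tasks may require long histories [3], and bounds that count parameters say nothing once $p$ exceeds $N$. Second, a good LQG cost does not imply robustness [5]. A long-memory controller can misbehave in a frequency band so narrow that the training cost barely changes.

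We show that the optimal controller does not misbehave in this way. Composing a controller with a self-map of the unit disc removes its narrow-band features. The resulting saving in cost is a weighted area of the closed-loop response, and the price depends only on the smoothness of each individual task. At an optimum the saving cannot exceed the price. This confines all optimal controllers, for all training sets with bounded costs, to one totally bounded class.

**Contributions.**

- We prove that the best common controller has short memory, is Hölder continuous in frequency, and has quantitative robustness margins. The bounds do not depend on the number of tasks or on their heterogeneity (Lemma IV.1 and Theorem IV.1).
- We prove that its stability and cost generalize at rate $\widetilde O(N^{-1/2})$, under a condition that is checked on the training set (Theorem V.1). The minimizer of the clipped cost needs no such condition, and no common stabilizer has to exist (Theorem V.2).
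- We show that near-optimal training cost gives no such guarantee, however small the heterogeneity (Proposition V.1).
- We extend the $\widetilde O(N^{-1/2})$ guarantee to all stationary points of policy gradient, uniformly in $p$, after the gain at lag $k$ is multiplied by $(1-N^{-1/2})^k$ (Theorem VI.1).

The appendix contains the complete proofs.

**Related Work.** The optimality gaps in [1], [4] concern the training tasks. Fujinami et al. bound the population cost of static state feedback under small heterogeneity [2]. They treat finite impulse response policies in [3], under a heterogeneity threshold that depends on the history length.

Statistical learning and scenario bounds [6], [7] allow arbitrary distributions, but grow with the number of controller parameters. The PAC-Bayes bounds of [8] concern randomized state feedback on a finite horizon. Renganathan [9] certifies a given controller when all sampled plants lie within its gap-metric margin. Here the controller class is infinite-dimensional, and the margin is a conclusion.

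Our tools are classical: the gap metric [10], inner variations [11], Hardy space theory [13], [14], and chaining [15]. Helton and Marshall [12] proved regularity of optimal analytic functions for worst-case objectives. The estimates below concern an average objective and are uniform in the number of tasks.

**Notation.** $\mathbb D$ is the open unit disc, and $z$ is the delay variable. The symbols $\oint f$ and $\int f\,dA$ denote averages over the unit circle and over $\mathbb D$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $c$ denotes absolute positive constants, and $X\lesssim Y$ means $X\le cY$.

## II. Setup

A task $\mathcal T=(A,B,C,W,V,Q,R)$ consists of the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
and the stage cost $y_t^\top Qy_t+u_t^\top Ru_t$. The noises are independent, white and Gaussian, with covariances $W\succeq0$ and $V\succ0$. All tasks share the input and output dimensions $n_u,n_y$, and we set $n=n_u+n_y$. The state dimension may vary between tasks.

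We take $(A,B)$ stabilizable and suppose that the task has a stable steady-state Kalman predictor, with gain $F$ and innovation covariance $\Sigma$. The normalized innovation is $e=L(z)(y,u)$, where
$$L(z)=\Sigma^{-1/2}\Big([\,I\;\;0\,]-zC\big(I-z(A-FC)\big)^{-1}[\,F\;\;B\,]\Big).$$

**Assumption 1 (Regular tasks).** There is $\ell\ge2$ such that every task satisfies
$$I\preceq\Lambda:=\operatorname{diag}(Q,R)\preceq\ell^2I,\qquad \|L(z)\|\le\ell,\quad\|L'(z)\|\le\ell\quad(|z|\le1).$$

This condition concerns each task separately. It holds on any compact set of such tasks with $Q,R\succ0$, after all costs are multiplied by one constant. All tasks below are regular.

**Policy.** A *controller* is an $n_u\times n_y$ matrix function $K$ that is meromorphic on $\mathbb D$, holomorphic at $0$, and has real Taylor coefficients. It acts by $u=K(z)y$. This includes the history controllers of [1],
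$$u_t=\sum_{k=1}^{p}K^u_ku_{t-k}+\sum_{k=0}^{p-1}K^y_ky_{t-k},\tag{1}$$
for every $p$. We write $K_r(z)=K(rz)$. For (1), this multiplies both gains at lag $k$ by $r^k$.

**Task-specific objective.** The closed-loop map from $e$ to $(y,u)$ and its weighted version are
$$\Phi=\begin{bmatrix}I\\K\end{bmatrix}\left(L\begin{bmatrix}I\\K\end{bmatrix}\right)^{-1},\qquad \Psi=\Lambda^{1/2}\Phi=\sum_{k\ge0}\Psi_kz^k .$$
We use three quantities, each of which may be infinite:
$$J(\mathcal T,K)=\sum_k\|\Psi_k\|_F^2,\qquad D(\mathcal T,K)=\sum_k(k+1)\|\Psi_k\|_F^2,\qquad \gamma(\mathcal T,K)=\sup_{\mathbb D}\|\Psi\|_F .$$
The first is the LQG cost, the second measures closed-loop memory, and the third is the peak gain.

We say that $K$ *stabilizes* $\mathcal T$ if $\gamma<\infty$. The matrix $\Phi L$ consists of the four standard closed-loop transfer functions. Hence this is the usual internal stability, and the gap-metric margin of [10] is at least $1/(\ell\gamma)$.

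Cost and stability always refer to the actual interconnection. In [1] they are expressed through a reduced state matrix, and we use no result of that paper.

**Multitask LQG problem.** The training tasks $\mathcal T^{(1)},\dots,\mathcal T^{(N)}$ are drawn independently from a distribution $\mathcal P$. We write $\mathbb E$ for expectation over a new task, and $\widehat{\mathbb E}$ and $\widehat{\mathcal P}$ for training averages and frequencies. The training objective is $\hat J(K)=\widehat{\mathbb E}J(\mathcal T,K)$.

> **Goal.** For an arbitrary distribution of regular tasks, bound the probability that a minimizer of $\hat J$ fails to stabilize a new task, and bound its cost on the remaining tasks.

Some exceptional tasks must be allowed. A task of probability $1/(2N)$ is absent from the sample at least half of the time, and the learned controller may destabilize it.

## III. The Controller Graph

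Let $\Gamma_K(z)\subset\mathbb C^n$ be the range of $[I;K(z)]$. This $n_y$-dimensional subspace extends continuously across the poles of $K$, as one sees by clearing denominators in its Plücker coordinates.

Let $\operatorname{gap}(\Gamma,\Gamma')$ be the norm of the difference of the orthogonal projections onto $\Gamma$ and $\Gamma'$. Define
$$d(K,K')=\sup_{z\in\mathbb D}\operatorname{gap}\big(\Gamma_K(z),\Gamma_{K'}(z)\big).$$

For an $n_y$-dimensional subspace $\Gamma$, put
$$\psi(\mathcal T,z,\Gamma)=\big\|\Lambda^{1/2}(L(z)|_\Gamma)^{-1}\big\|_F,$$
with the value $\infty$ if the restriction is singular. We abbreviate $\psi_K(z)=\psi(\mathcal T,z,\Gamma_K(z))$, which equals $\|\Psi(z)\|_F$.

**Lemma III.1.** For $|z|,|z'|\le1$,
$$\left|\frac1{\psi(\mathcal T,z,\Gamma)}-\frac1{\psi(\mathcal T,z',\Gamma')}\right|\le\ell|z-z'|+2\ell^2\operatorname{gap}(\Gamma,\Gamma').$$
In particular, $1/\gamma(\mathcal T,\cdot)$ is $2\ell^2$-Lipschitz with respect to $d$.

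**Lemma III.2.** If $\hat J$ is finite for some controller, then it has a minimizer. For every $b>0$, the clipped objective $\widehat{\mathbb E}\min\{J,b\}$ has a minimizer.

## IV. Regularity of the Optimal Common Controller

This section is deterministic. The training set is any finite list of regular tasks.

**Definition IV.1.** For $b\ge1$, a controller is *$b$-optimal* for a training set if it minimizes $\hat J$ and each of its training costs is at most $b$. The class $\mathcal M_b$ consists of all controllers that are $b$-optimal for some training set, of any size.

Call a scalar function $q$ *admissible* if it is holomorphic near $\overline{\mathbb D}$, has real Taylor coefficients, and satisfies $\operatorname{Re}q>0$ on $\overline{\mathbb D}$.

**Lemma IV.1 (Reparametrization Inequality).** If $K$ is $b$-optimal, then
$$\widehat{\mathbb E}D(\mathcal T,K)\le5\ell^2b^2,\tag{2}$$
and every admissible $q$ satisfies
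$$\widehat{\mathbb E}\int\operatorname{Re}q\,\|\Psi'\|_F^2\,dA\le\ell\,\widehat{\mathbb E}\oint|q|\,\psi_K^3.\tag{3}$$

*Proof.* Compare $K$ with $K(ze^{-tq(z)})$ and let $t\downarrow0$. See Section XI-A. ∎

**Theorem IV.1 (Continuity and Margins).** If $K$ is $b$-optimal, then for all $s\in(0,1]$ and $m\ge1$,
$$d(K,K_{1-s})\lesssim\ell^3b^{3/2}\sqrt s\,\log^6(e^2/s),\tag{4}$$
$$\widehat{\mathcal P}\{\gamma(\mathcal T,K)>m\}\lesssim\frac{\ell^2b^2\log(\ell bm)}{m^2}.\tag{5}$$
In particular, $K$ stabilizes every training task.

*Proof.* A weighted interpolation inequality lets the left side of (3) absorb the right side. We then concentrate $q$ near one frequency. See Section XI-B. ∎

**Remark IV.1.** Doyle's example [5] excludes a universal margin for LQG controllers. It is consistent with (5), where the margin deteriorates as $\ell$ and $b$ grow. What (5) shows is that serving many dissimilar tasks harms robustness only through the cost level $b$.

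The *entropy at scale $\eta$* of a class is the logarithm of the least number of sets of diameter at most $\eta$ that cover it. For controllers we use the metric $d$.

**Lemma IV.2.** Let $s,\eta\in(0,1]$ and $b\ge1$.

(a) The class $\{K_{1-s}: J(\mathcal T,K)\le b\text{ for some task }\mathcal T\}$ has entropy $\lesssim n^2s^{-1}\log^2(\ell b/(\eta s))$ at scale $\eta$.

(b) The class $\mathcal M_b$ has entropy $\lesssim n^2\ell^6b^3\eta^{-2}\log^{14}(\ell b/\eta)$ at scale $\eta$.

*Proof.* Truncate the closed-loop response for (a), and combine (a) with (4) for (b). See Section XI-C. ∎

## V. Generalization Guarantees

Fix $b\ge1$ and $\delta\in(0,1)$, and define
$$\varepsilon_N=c\,\frac{n^2\ell^{10}b^3\log^{14}(\ell bN)+\log(2/\delta)}{\sqrt N},\qquad \mathcal G(K)=\{\mathcal T:\gamma(\mathcal T,K)\le2N^{1/4}\}.$$
Every task in $\mathcal G(K)$ is stabilized by $K$. We have not optimized the powers of $\ell$, $b$ or the logarithm.

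**Theorem V.1 (Generalization Bound).** Let $\mathcal P$ be any distribution of regular tasks. With probability at least $1-\delta$, every minimizer $\widehat K$ of $\hat J$ whose training costs are at most $b$ satisfies
$$\mathcal P\{\mathcal T\notin\mathcal G(\widehat K)\}\le\varepsilon_N,\qquad \mathbb E\big[J(\mathcal T,\widehat K)\,\mathbf 1_{\mathcal G(\widehat K)}\big]\le\hat J(\widehat K)+\varepsilon_N .$$

*Proof.* A finite net of $\mathcal M_b$ transfers (5) to new tasks. The cost is then transferred one frequency at a time. See Section XII-A. ∎

**Remark V.1 (The role of heterogeneity).** No distance between tasks appears in the bound, and neither does a history length or a state dimension. Heterogeneity matters only through $b$, which is observed during training. A union bound over $b=1,2,4,\dots$ allows it to be chosen afterwards. Since $\hat J(\widehat K)\le\hat J(K)$ for every $K$, the theorem also compares $\widehat K$ with any fixed controller, including a population optimum.

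Theorem V.1 does not assert that the largest training cost stays bounded as $N$ grows. Clipping gives a guarantee that is available before any data are seen. Let $J^b(\mathcal T,K)$ equal $\min\{J,b\}$ if $K$ stabilizes $\mathcal T$, and $b$ otherwise.

**Theorem V.2 (Learning the Best Common Controller).** Let $\mathcal P$ be any distribution of regular tasks. With probability at least $1-\delta$, every minimizer $\widehat K$ of $\widehat{\mathbb E}\min\{J,b\}$ satisfies
$$\mathbb EJ^b(\mathcal T,\widehat K)\le\inf_K\mathbb E\min\{J(\mathcal T,K),b\}+c\,\frac{n\ell^5b^3\log^8(\ell bN)}{N^{1/3}}+cb\sqrt{\frac{\log(2/\delta)}N}.$$

*Proof.* Apply chaining over $\mathcal M_b$ to a Lipschitz majorant of $J^b$. See Section XII-B. ∎

Suppose only that $J_\star=\inf_K\mathbb EJ(\mathcal T,K)$ is finite, and take $b=N^{1/12}$. The right side is then at most $J_\star+o(1)$, and the probability of instability is at most $(J_\star+o(1))N^{-1/12}$.

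These theorems cannot be deduced from small optimality gaps on the training tasks.

**Proposition V.1 (Near-optimal Controllers Can Overfit).** Consider the scalar tasks
$$x_{t+1}=\theta u_t,\qquad y_t=x_t+v_t,\qquad V=Q=R=1,$$
where $\theta$ has any atomless law on $[1,2]$. They are regular with $\ell=3$, and $K=0$ is optimal for each of them, with cost $1$. For every training set and every $\epsilon>0$, some history controller has cost at most $1+\epsilon$ on each training task and destabilizes a new task with probability at least $1-\epsilon$.

*Proof.* See Section XII-C. ∎

## VI. Policy Gradient with Finite History

For fixed $p$, policy gradient seeks a stationary point of $\hat J$ in the gains of (1). Such a point need not be optimal, and most reparametrizations leave the class (1). The path $r\mapsto K_r$ stays in it, which is enough to prove (2).

**Theorem VI.1 (Stationary Points).** Let $\mathcal P$ be any distribution of regular tasks, and let $r=1-N^{-1/2}$. With probability at least $1-\delta$, the following holds simultaneously for all $p$. Let $K$ be a controller (1) that internally stabilizes the training tasks, has training costs at most $b$, and is a stationary point of $\hat J$ in its gains. Then
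$$\mathcal P\{\mathcal T\notin\mathcal G(K_r)\}\le\varepsilon_N,\qquad \mathbb E\big[J(\mathcal T,K_r)\,\mathbf 1_{\mathcal G(K_r)}\big]\le\hat J(K)+\varepsilon_N .$$

*Proof.* See Section XII-D. ∎

Training uses the unmodified objective, and the rescaling is applied once at the end. Local minima and saddle points are both covered.

## VII. Conclusions and Future Work

Small heterogeneity is not needed for the best common LQG controller to generalize to most unseen tasks. Optimality supplies the required regularity, even though controllers of almost the same cost can fail on almost every new task.

Three questions remain open. We do not know whether the rescaling in Theorem VI.1 can be omitted. We do not know whether the average training cost can replace the largest one in Theorem V.1. Finally, the constants are too large for numerical certification, and the best dependence on $\ell$ and $b$ is unknown.

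## VIII. Appendix Roadmap

Section IX collects standard inequalities. Section X proves the lemmas on controller graphs. Section XI proves the regularity of optimal controllers and is the core of the argument. Section XII proves the statistical results and the counterexample.

## IX. Auxiliary Results

Let $f=\sum f_kz^k$ and $g=\sum g_kz^k$ be holomorphic on $\mathbb D$, with values in a finite-dimensional Hilbert space with norm $|\cdot|$. Put $\|f\|_2^2=\sum|f_k|^2$ and $D(f)=\sum(k+1)|f_k|^2$.

**Coefficient inequalities.** The Cauchy–Schwarz inequality gives
$$|f(z)|^2\le\min\big\{\|f\|_2^2/s,\;D(f)\log(e/s)\big\}\qquad(|z|\le1-s).\tag{6}$$

We also have
$$\oint|f|^4\le4\|f\|_2^2D(f),\qquad\oint|f|^3\le2\|f\|_2^2D(f)^{1/2}.\tag{7}$$
Indeed, the $j$th coefficient of $f\otimes f$ has squared norm at most
$$4\Big(\sum_{j/2\le k\le j}|f_{j-k}||f_k|\Big)^2\le4\|f\|_2^2\sum_{j/2\le k\le j}|f_k|^2.$$
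Summing over $j$ gives the first bound, and Cauchy–Schwarz gives the second.

Similarly, we have Carleman's inequality
$$\int|f|^2|g|^2dA=\sum_j\frac1{j+1}\Big|\sum_{k\le j}f_k\otimes g_{j-k}\Big|^2\le\|f\|_2^2\|g\|_2^2.\tag{8}$$

**Hardy space facts** [13], [14]. The Littlewood–Paley identity is
$$\|f\|_2^2=|f(0)|^2+2\int|f'|^2\log(1/|z|)\,dA.\tag{9}$$
Littlewood's subordination theorem states that if $\varphi:\mathbb D\to\mathbb D$ is holomorphic and $\varphi(0)=0$, then composition with $\varphi$ does not increase the circular means of a subharmonic function. Thus $f\mapsto f\circ\varphi$ is a contraction on the Hardy space $H^3$.

**Concentration.** If a fixed function $g$ of the task takes values in $[0,G]$, then with probability at least $1-e^{-x}$,
$$\mathbb Eg\le\widehat{\mathbb E}g+\frac{\widehat{\mathbb E}g^2}{2G}+\frac{2Gx}N.\tag{10}$$
To see this, set $Y=g/(2G)$. On $[0,1/2]$ we have $e^{-y-y^2}\le1-y$, so $\mathbb Ee^{\mathbb EY-Y-Y^2}\le1$. Independence and Markov's inequality give (10).

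Suppose a class of $[0,b]$-valued functions has sup-norm entropy $H(u)$ at scale $u$. Dudley's bound and the bounded differences inequality [15, Chs. 4–5] give, with probability at least $1-\delta/2$,
$$\sup_h(\mathbb Eh-\widehat{\mathbb E}h)\lesssim\frac1{\sqrt N}\int_{1/N}^b\sqrt{H(u)}\,du+b\sqrt{\frac{\log(2/\delta)}N}.\tag{11}$$

## X. Controller Graph Analysis

### A. Proof of Lemma III.1

By symmetry, it suffices to bound the decrease of $1/\psi$ from a point where $\psi<\infty$, changing one variable at a time. Let $\Phi=(L(z)|_\Gamma)^{-1}$. Then $1/\ell\le\|\Phi\|_F\le\psi$. Write $\psi'$ for the value after the change.

*Changing $z$.* We have $L(z')\Phi=I+E$ with $\|E\|\le\ell|z-z'|\psi$. If this bound is less than $1$, the new inverse is $\Phi(I+E)^{-1}$. Hence $1/\psi'\ge1/\psi-\ell|z-z'|$. Otherwise that inequality is trivial.

*Changing $\Gamma$.* Let $\eta=\operatorname{gap}(\Gamma,\Gamma')$, and let $\widetilde\Phi$ be the orthogonal projection of $\Phi$ onto $\Gamma'$. Then $\|\widetilde\Phi-\Phi\|_F\le\eta\psi$, and $L(z)\widetilde\Phi=I+E$ with $\|E\|\le\ell\eta\psi$. We may again assume that this bound is less than $1$. The new inverse is $\widetilde\Phi(I+E)^{-1}$, so
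$$\frac1{\psi'}\ge\frac{1-\ell\eta\psi}{(1+\ell\eta)\psi}\ge\frac1\psi-\ell\eta-\frac{\ell\eta}\psi\ge\frac1\psi-2\ell^2\eta.\qquad∎$$

We record one related fact. Suppose $L(z)\Phi=I$ and $\Phi^\circ$ is an $n\times n_y$ matrix of full column rank. Every unit vector $v$ in the range of $\Phi$ equals $\Phi L(z)v$. Comparing it with $\Phi^\circ L(z)v$ gives
$$\operatorname{gap}(\operatorname{ran}\Phi,\operatorname{ran}\Phi^\circ)\le\ell\|\Phi-\Phi^\circ\|,\tag{12}$$
because the two directed gaps agree for subspaces of equal dimension.

### B. Proof of Lemma III.2

Along a minimizing sequence, the responses of the $N$ tasks are bounded in $H^2$. Pass to a subsequence on which they converge locally uniformly, with limits $\Phi^{(i)}$. The identities
$$L^{(i)}\Phi^{(i)}=I,\qquad \Phi^{(i)}L^{(i)}\Phi^{(1)}=\Phi^{(1)}$$
pass to the limit. Thus all $\Phi^{(i)}(z)$ have full column rank and the same range.

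The upper block $\Phi_y$ of $\Phi^{(1)}=[\Phi_y;\Phi_u]$ is invertible at $0$, because $L(0)=[\Sigma^{-1/2}\;\;0]$. Therefore $K=\Phi_u\Phi_y^{-1}$ is a controller with responses $\Phi^{(i)}$. By Fatou's lemma it is a minimizer.

For the clipped objective, note that
$$\sum_i\min\{J(\mathcal T^{(i)},K),b\}=\min_{\mathcal I\subset\{1,\dots,N\}}\Big(\sum_{i\in\mathcal I}J(\mathcal T^{(i)},K)+b(N-|\mathcal I|)\Big).\tag{13}$$
Apply the first part to each $\mathcal I$ for which the sum can be finite. ∎

## XI. Regularity Analysis

Throughout this section, $\psi=\psi_K$.

### A. Proof of Lemma IV.1

**Price of a reparametrization.** For admissible $q$ and $t>0$, put $\varphi_t(z)=ze^{-tq(z)}$. Then $K\circ\varphi_t$ is a controller with graph $\Gamma_K\circ\varphi_t$.

On $\overline{\mathbb D}$ we have $|z-\varphi_t(z)|\le t|q(z)|$ and $|\varphi_t|\le e^{-t\min\operatorname{Re}q}$. The second bound and (6) give $\psi\circ\varphi_t=O(t^{-1/2})$ for every training task. The first bound and Lemma III.1 give
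$$\frac1{\psi_{K\circ\varphi_t}}\ge\frac1{\psi\circ\varphi_t}-\ell t|q|.$$
Since $t\,\psi\circ\varphi_t\to0$ uniformly, it follows that
$$\psi_{K\circ\varphi_t}^2\le(\psi\circ\varphi_t)^2+(2+o(1))\,\ell t|q|\,(\psi\circ\varphi_t)^3,$$
where the $o(1)$ is uniform on $\overline{\mathbb D}$. Integrate over the circle and use $\hat J(K)\le\hat J(K\circ\varphi_t)$ to obtain
$$\widehat{\mathbb E}\,\frac{\|\Psi\|_2^2-\|\Psi\circ\varphi_t\|_2^2}{2t}\le(1+o(1))\,\ell\,\widehat{\mathbb E}\oint|q|\,(\psi\circ\varphi_t)^3.\tag{14}$$

**Memory bound.** Take $q=1$ and put $\bar D_t=\widehat{\mathbb E}D(\Psi\circ\varphi_t)$, which is finite. Since $1-e^{-2tk}\ge2tke^{-2tk}$, the left side of (14) is at least $\bar D_t-b$. By (7) and Jensen's inequality, the right side is at most $(2+o(1))\ell b\bar D_t^{1/2}$. Hence
$$\limsup_{t\downarrow0}\bar D_t\le2b+4\ell^2b^2\le5\ell^2b^2.$$
Monotone convergence gives (2). By (7), every training response belongs to $H^4$, and hence to $H^3$.

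**Saving from a reparametrization.** Now let $q$ be any admissible function. For small $t$ we have $\operatorname{Re}\varphi_t'>0$, so $\varphi_t$ is injective on $\mathbb D$.

Apply (9) to $\Psi$ and to $\Psi\circ\varphi_t$, and substitute $w=\varphi_t(z)$ in the second integral. Since $\log(1/|w|)-\log(1/|z|)=t\operatorname{Re}q(z)$, we get
$$\frac{\|\Psi\|_2^2-\|\Psi\circ\varphi_t\|_2^2}{2t}\ge\int_{\varphi_t(\mathbb D)}\operatorname{Re}q(\varphi_t^{-1}(w))\,\|\Psi'(w)\|_F^2\,dA(w).$$
The maps $\varphi_t$ converge uniformly to the identity. By Fatou's lemma, the lower limit of the right side is at least $\int\operatorname{Re}q\,\|\Psi'\|_F^2dA$.

Composition with $\varphi_t$ is a contraction on $H^3$, and it converges to the identity on polynomials, which are dense. Hence $\Psi\circ\varphi_t\to\Psi$ in $H^3$. Letting $t\downarrow0$ in (14) proves (3). ∎

### B. Proof of Theorem IV.1

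**Absorbing the cubic term.** Let $q$ be admissible, with $q(0)=1$ and $|q|\le\tau\operatorname{Re}q$ for some $\tau\ge1$. Then $\oint|q|\le\tau$. For each training task, set
$$X=\int|q|\,\|\Psi'\|_F^2\,dA,\qquad Y=\oint|q|\,\psi^3.$$
These are finite. Denote their training averages by $\bar X$ and $\bar Y$. Inequality (3) gives
$$\bar X\le\tau\ell\bar Y.\tag{15}$$

For a reverse inequality, apply the Cauchy–Pompeiu formula to $q\psi^3$ on discs of radius less than $1$, and pass to the limit. Since $q$ is holomorphic, it is not differentiated:
$$\oint q\psi^3=\psi(0)^3+\int\frac{q\,\bar\partial(\psi^3)}z\,dA,\qquad|\bar\partial(\psi^3)|\le\tfrac32\psi^2\|\Psi'\|_F.$$

On $|z|\le1/2$ we have $|q|\le3$, because $q(0)=1$ and $\operatorname{Re}q>0$. There we also have $\psi,\|\Psi'\|_F\lesssim\sqrt b$. This region and the term $\psi(0)^3$ therefore contribute $\lesssim b^{3/2}$.

By Cauchy–Schwarz, the remaining region contributes $\lesssim X^{1/2}\big(\int|q|\psi^4dA\big)^{1/2}$. Apply (8) to $\Psi$ and $q^{1/2}\Psi$, and then Hölder's inequality:
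$$\int|q|\psi^4dA\le b\oint|q|\psi^2\le b\,\tau^{1/3}Y^{2/3}.$$
This also shows that the area integral above converges absolutely.

Since $Y\le\tau\operatorname{Re}\oint q\psi^3$, we conclude that
$$Y\lesssim\tau b^{3/2}+\tau^{7/6}b^{1/2}X^{1/2}Y^{1/3}.$$
Average over the tasks, apply Hölder's inequality, and insert (15):
$$\bar Y\lesssim\tau b^{3/2}+\tau^{5/3}(\ell b)^{1/2}\bar Y^{5/6}.$$
As $\bar Y$ is finite, this gives $\bar Y\lesssim\tau^{10}\ell^3b^3$. Therefore
$$\bar X\lesssim\tau^{11}\ell^4b^3.\tag{16}$$

**Localization.** Fix $a\in\mathbb D$. Put $\sigma=1-|a|$, $\tau=\log(e^2/\sigma)$ and $\alpha=1-1/\tau$, and choose
$$q(z)=\tfrac12(1-\bar az)^{-\alpha}+\tfrac12(1-az)^{-\alpha}.$$
Both terms lie in the sector $|\arg w|\le\pi\alpha/2$, and $\cos(\pi\alpha/2)\ge1/\tau$. Hence $q$ satisfies the hypotheses of the previous step.

On the disc $|z-a|\le\sigma/2$ we have $|1-\bar az|\le3\sigma$. There,
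$$|q|\ge\operatorname{Re}q\ge\frac{(3\sigma)^{-\alpha}}{2\tau}\gtrsim\frac1{\tau\sigma}.$$
The sub-mean-value property of $\|\Psi'\|_F^2$ on this disc, together with (16), yields
$$\widehat{\mathbb E}\|\Psi'(a)\|_F^2\lesssim\ell^4b^3\,\sigma^{-1}\log^{12}(e^2/\sigma).\tag{17}$$

**Continuity of the graph.** By (12), every training task satisfies
$$\operatorname{gap}\big(\Gamma_K(z),\Gamma_K((1-s)z)\big)\le\ell\,\|\Psi(z)-\Psi((1-s)z)\|_F.$$
The left side is the same for all tasks, so we may average the right side. Integrating the square root of (17) along the radial segment gives
$$d(K,K_{1-s})\lesssim\ell^3b^{3/2}\int_0^s\sigma^{-1/2}\log^6(e^2/\sigma)\,d\sigma.$$
This proves (4).

**Margins.** Lemma III.1 and (6) give, for each training task,
$$\frac1{\gamma(\mathcal T,K)}\ge\frac1{\sqrt{D(\mathcal T,K)\log(e/s)}}-\ell s-2\ell^2d(K,K_{1-s}).$$
Take $s=(c\ell^5b^{3/2}m)^{-3}$ with $c$ large. Since $\sqrt s\log^6(e^2/s)\lesssim s^{1/3}$, the two subtracted terms total at most $1/m$.

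Consequently, $\gamma>m$ implies $D\log(e/s)>m^2/4$. Markov's inequality and (2) give (5). For large $m$, (5) bounds the training frequency by less than $1/N$, so every training task is stabilized. ∎

### C. Proof of Lemma IV.2

(a) To each $K$, attach its response $\Phi$ on one task with $J\le b$. Then $\|\Phi\|_2\le\sqrt b$. Let
$$k_0=\Big\lceil s^{-1}\log\frac{4\ell\sqrt b}{\eta\sqrt s}\Big\rceil.$$
By (6), the terms of $\Phi$ of degree at least $k_0$ contribute at most $(1-s)^{k_0}\sqrt{b/s}\le\eta/(4\ell)$ on $|z|\le1-s$.

The first $k_0$ coefficients lie in a Euclidean ball of radius $\sqrt b$ and dimension $nn_yk_0$. Partition this ball into at most $\big(c\ell\sqrt b/(\eta\sqrt s)\big)^{nn_yk_0}$ cells of diameter at most $\eta\sqrt s/(2\ell)$.

Two responses in the same cell differ by at most $\eta/\ell$ on $|z|\le1-s$. By (12), the corresponding controllers $K_{1-s}$ are within distance $\eta$. The two responses need not come from the same task. Counting the cells proves (a).

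(b) By (4), there is $s$ with $1/s\lesssim\ell^6b^3\eta^{-2}\log^{12}(\ell b/\eta)$ such that $d(K,K_{1-s})\le\eta/3$ throughout $\mathcal M_b$. Apply (a) at scale $\eta/3$. ∎

## XII. Generalization Bounds

### A. Proof of Theorem V.1

Put $m=N^{1/4}$ and $\eta=1/(8\ell^2m)$. We use only the following properties of $K=\widehat K$.

1. It belongs to a class, fixed before sampling, whose entropy at scale $\eta$ is $H\lesssim n^2\ell^{10}b^3\sqrt N\log^{14}(\ell bN)$.
2. It stabilizes all training tasks, and $\widehat{\mathcal P}\{\gamma>m\}\lesssim\ell^2b^2\log(\ell bN)/\sqrt N$.
3. Its graph extends continuously to $\overline{\mathbb D}$, and $\widehat{\mathbb E}\oint\psi_K^4\lesssim\ell^2b^3$.

Property 1 is Lemma IV.2(b), and property 2 follows from Theorem IV.1. In property 3, the extension exists because (4) makes $\Gamma_K$ a uniform limit of the maps $\Gamma_{K_r}$. The moment bound follows from (2) and (7).

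**Stability.** Fix an $\eta$-net of the class with at most $e^H$ points. For each net point $K'$, apply (10) to the indicator of $\{1/\gamma(\mathcal T,K')<3/(4m)\}$, with $x=H+\log(2/\delta)$. These inequalities all hold with probability at least $1-\delta/2$.

Choose $K'$ within $\eta$ of $K$. By Lemma III.1, the values of $1/\gamma$ for $K$ and $K'$ differ by at most $1/(4m)$ on every task. Therefore
$$\mathcal P\{\gamma(\mathcal T,K)>2m\}\le\tfrac32\,\widehat{\mathcal P}\{\gamma(\mathcal T,K)>m\}+\frac{2(H+\log(2/\delta))}N\le\varepsilon_N .$$

**Cost.** For $|\zeta|=1$ and a subspace $\Gamma$, define
$$g_{\zeta,\Gamma}(\mathcal T)=\min\{\psi(\mathcal T,\zeta,\Gamma)^2,\,4m^2\}.$$
This is a $16m^3$-Lipschitz function of $1/\psi$. Orthogonal projections lie in the unit ball of a real normed space of dimension $n^2$. By Lemma III.1, there is thus a finite set of pairs $(\zeta,\Gamma)$, of log-cardinality $\lesssim n^2\log(\ell N)$, whose functions approximate every $g_{\zeta,\Gamma}$ within $1/N$ on all tasks.

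Apply (10) with $G=4m^2$ to this finite set. With probability at least $1-\delta/2$, all pairs $(\zeta,\Gamma)$ satisfy
$$\mathbb Eg_{\zeta,\Gamma}\le\widehat{\mathbb E}g_{\zeta,\Gamma}+\frac{\widehat{\mathbb E}g_{\zeta,\Gamma}^2}{8\sqrt N}+c\,\frac{n^2\log(\ell N)+\log(2/\delta)}{\sqrt N}.$$

Substitute $\Gamma=\Gamma_K(\zeta)$ and average over $\zeta$. No truncation occurs for tasks in $\mathcal G(K)$, so the left side is at least $\mathbb E[J\mathbf 1_{\mathcal G(K)}]$. By property 3, the right side is at most $\hat J(K)+\varepsilon_N$. ∎

### B. Proof of Theorem V.2

Put $m=N^{1/6}$ and define
$$h(\mathcal T,K)=\max\Big\{\min\{J,b\},\;b\min\{1,\,2-2m/\gamma\}\Big\}.$$
Then $J^b\le h\le b$. Moreover, $h=\min\{J,b\}$ whenever $\gamma\le m$ or $J\ge b$.

**Lipschitz bound.** We claim that
$$h(\mathcal T,K')\le h(\mathcal T,K)+\lambda\,d(K,K'),\qquad\lambda=24\ell^2bm.$$
This is clear if $\gamma(\mathcal T,K)\ge2m$, since then $h(\mathcal T,K)=b$. Otherwise put $\Delta=4\ell^2m\,d(K,K')$. The claim is again clear if $\Delta>1/2$, because $\lambda d(K,K')=6b\Delta$.

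If $\Delta\le1/2$, Lemma III.1 gives $\psi_{K'}\le\psi_K/(1-\Delta)$, and so $J(\mathcal T,K')\le(1+6\Delta)J(\mathcal T,K)$. Thus the first entry of the maximum increases by at most $6b\Delta$. The second increases by at most $b\Delta$. This proves the claim.

**Uniform deviation.** The class $\{h(\cdot,K):K\in\mathcal M_b\}$ has sup-norm entropy at scale $u$ no larger than the entropy of $\mathcal M_b$ at scale $u/\lambda$. Lemma IV.2(b) and (11) give, with probability at least $1-\delta/2$,
$$\sup_{K\in\mathcal M_b}(\mathbb Eh-\widehat{\mathbb E}h)\lesssim\frac{n\ell^5b^{5/2}\log^8(\ell bN)}{N^{1/3}}+b\sqrt{\frac{\log(2/\delta)}N}.\tag{18}$$

**The minimizer.** Let $\mathcal I$ index the training tasks with $J(\mathcal T,\widehat K)<b$. If $\mathcal I$ is nonempty, (13) shows that $\widehat K$ is $b$-optimal for those tasks. Hence $\widehat K\in\mathcal M_b$, and (5) gives
$$\widehat{\mathbb E}h(\mathcal T,\widehat K)\le\widehat{\mathbb E}\min\{J(\mathcal T,\widehat K),b\}+c\,\ell^2b^3\log(\ell bN)\,N^{-1/3}.$$
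Together with (18), this bounds $\mathbb EJ^b(\mathcal T,\widehat K)$ by the minimal clipped training cost plus the stated error terms. If $\mathcal I$ is empty, that training cost equals $b$ and the same bound is trivial.

Finally, fix a controller whose clipped population cost is within $1/N$ of the infimum. The minimal clipped training cost is at most that of this controller. Hoeffding's inequality for it, with failure probability $\delta/2$, completes the proof. ∎

### C. Proof of Proposition V.1

Here $L(z)=[\,1\;\;{-\theta z}\,]$. Let $f$ be a real polynomial with $f(0)=0$, and take $K=f/z$. This controller stabilizes the task $\theta$ exactly when $f\ne1/\theta$ on $\overline{\mathbb D}$, and then
$$J=\oint\frac{1+|f|^2}{|1-\theta f|^2}.$$

Let $\theta_1,\dots,\theta_N$ be the training parameters. Let $\chi_0$ be a universal covering map from $\mathbb D$ onto $\mathbb C\setminus\{2,3,1/\theta_1,\dots,1/\theta_N\}$ with $\chi_0(0)=0$. The law of $\theta$ is atomless. Hence, for some $\varrho<1$, the function $\chi(w)=\chi_0(\varrho w)$ satisfies
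$$\mathcal P\{1/\theta\in\chi(\mathbb D)\}>1-\epsilon.$$
The compact set $\chi(\overline{\mathbb D})$ contains none of the points $1/\theta_j$.

Define
$$F_k(z)=\chi\Big(-iz\Big(\frac{1-iz}2\Big)^k\Big).$$
Let $f_k$ be a Taylor polynomial within $1/k$ of $F_k(z)+\overline{F_k(\bar z)}$ on $\overline{\mathbb D}$. It has real coefficients and vanishes at $0$.

**Training tasks.** We have $F_k\to0$ uniformly on the closed lower half-disc. So $f_k(\overline{\mathbb D})$ lies within $o(1)$ of $\chi(\overline{\mathbb D})$, and eventually stays a fixed distance from every $1/\theta_j$. On the circle, $f_k\to0$ except at $\pm i$. By bounded convergence, all training costs tend to $1$.

**New tasks.** On the half-plane $\operatorname{Re}u>0$, we have $f_k(i(1-u/k))\to\chi(e^{-u/2})$ locally uniformly. The limit is nonconstant and takes every nonzero value in $\chi(\mathbb D)$. By Hurwitz's theorem, each $\theta$ with $1/\theta\in\chi(\mathbb D)$ is destabilized for all large $k$. By Fatou's lemma, the probability of instability exceeds $1-\epsilon$ for large $k$. ∎

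### D. Proof of Theorem VI.1

The cost is smooth on the open set of internally stabilizing gains, and the gains of $K_{e^{-t}}$ are smooth in $t$. Stationarity therefore gives $\hat J(K)\le\hat J(K_{e^{-t}})+o(t)$. Thus (14) holds for $q=1$ with an additional $o(1)$, and the proof of (2) applies unchanged.

Put $s=N^{-1/2}$. We may assume that $\ell\sqrt{bs}\le1/2$. Indeed, otherwise $\sqrt N<4\ell^2b$, so $\varepsilon_N\ge4\sqrt N$ for large $c$. Both claims are then trivial, because $J\le4\sqrt N$ on $\mathcal G(K_r)$.

By (6), every training task satisfies $\ell s\,\psi_K(rz)\le1/2$ on $\overline{\mathbb D}$. Lemma III.1 gives
$$\psi_{K_r}(z)^2\le\psi_K(rz)^2+6\ell s\,\psi_K(rz)^3\le4\psi_K(rz)^2.$$
Combining this with (2), (6) and (7), we obtain
$$\hat J(K_r)\le\hat J(K)+\frac{c\,\ell^2b^2}{\sqrt N},\qquad\widehat{\mathbb E}\,\gamma(\mathcal T,K_r)^2\lesssim\ell^2b^2\log(eN),\qquad\widehat{\mathbb E}\oint\psi_{K_r}^4\lesssim\ell^2b^3 .$$

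The graph of $K_r$ is continuous on $\overline{\mathbb D}$. Hence $K_r$ has properties 2 and 3 of Section XII-A. It has property 1 by Lemma IV.2(a), whose class does not depend on $p$. The argument of Section XII-A therefore applies to all these controllers simultaneously. The first inequality in the last display replaces $\hat J(K_r)$ by $\hat J(K)$, after enlarging $c$. ∎
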